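\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}

\title{Auto-bidders That Deter Under-reporting in Second Price Auctions:\\ A Sharp Threshold and an Optimal Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser who gives a target cost per acquisition to an auto-bidder should not win more by reporting a lower target. Liaw and Zhu formalized this by comparing worst equilibria (risk-averse auto-bidding incentive compatibility, RAIC) or best equilibria (its optimistic counterpart, OAIC). They verified both properties for the second price auction (SPA) with two uniformly bidding advertisers. We ask which auto-bidders give SPA these properties for any number of advertisers, and how much value they must give up. We work with a continuum of queries, positive reserve prices and no ties. Like Liaw and Zhu, we consider only reports below the true target.

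We give an explicit uniform bidding rule, the \emph{hedged rule}, that always obtains at least half of the best-response value and makes SPA both RAIC and OAIC. No larger fraction is possible for auto-bidders whose bids are undominated and depend on a query only through their own value. This holds even if they bid non-uniformly, share randomness and are coordinated by the platform. At the threshold we obtain a characterization: a continuous uniform bidding rule with guarantee $1/2$ is RAIC if and only if it is OAIC, if and only if it is monotone in the target and nonexpansive in log prices. Among these rules, the hedged rule is the best against every distribution of prices simultaneously. For advertisers who have only a budget, the same construction guarantees $4/5$.
\end{abstract}

\section{Introduction}

In an auto-bidding market, an advertiser states a constraint, such as a target cost per acquisition (tCPA) or a budget. An auto-bidder supplied by the platform then turns the constraint into bids on a large number of queries; see the survey \cite{survey}. In a second price auction (SPA), a best response to fixed competing bids is \emph{uniform}: it multiplies all values by the largest factor that the constraint allows \cite{abm}.

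Competing bids do not stay fixed when a report changes. The other auto-bidders react, and the market may settle in any of several equilibria. Alimohammadi, Mehta and Perlroth \cite{amp} showed that SPA is not auto-bidding incentive compatible (AIC): some equilibrium after a misreport can be better than some truthful equilibrium. Liaw and Zhu \cite{lz} proposed two weaker requirements. RAIC compares the worst equilibria under the two reports, and OAIC compares the best ones. They proved that SPA meets both when bids can be tailored to the whole value profile of each query, and also when two advertisers bid uniformly. They left uniform bidding with more advertisers open.

Such statements concern the auto-bidders as much as the auction, and the platform writes the auto-bidders. This suggests a design problem. An auto-bidder that always bids the target times the value is incentive compatible, but it can obtain an arbitrarily small fraction of the best-response value. We want to know how close to optimal an auto-bidder can be while SPA remains incentive compatible for any number of advertisers, and which auto-bidder is the best such one.

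\subsection{Our contributions}

Call an auto-bidder \emph{$c$-optimal} if it meets its constraint and obtains at least a fraction $c$ of the value of a best response to the other bids. Our results are for a continuum of queries with positive reserve prices and no ties (Assumption~\ref{ass:market}). Values may be arbitrarily correlated. As in \cite{lz}, a misreport is a report below the true constraint. Table~\ref{tab} lists the results.

First, the guarantee $1/2$ is attainable. Let $z$ denote the price of a query per unit of value. With target $T$, a best response raises its multiplier $\alpha$ until the value-weighted average of $z$ over the queries it wins reaches $T$. The \emph{hedged rule} stops when
\[
\max_{\lambda\ge1}\ \mathbb{E}\big[\min\{\lambda z,\ \alpha/\lambda\}\ \big|\ z\le\alpha\big]=T .
\]
The left side depends only on the prices of the queries won. This rule is $1/2$-optimal, and it makes SPA both RAIC and OAIC. A variant with the same guarantee has a unique equilibrium and is AIC.

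Second, $1/2$ cannot be improved by any system in which bids are undominated and depend on a query only through the bidder's own value. The bids may be non-uniform, randomized and correlated, and the platform may select the outcome knowing the market and all reports. For every $c>1/2$, under-reporting can multiply an advertiser's value by an arbitrarily large factor, whichever $c$-optimal outcomes are selected.

Third, we determine all continuous $1/2$-optimal uniform bidding rules that are RAIC or OAIC. The two classes coincide, and the hedged rule bids at least as high as every member in every situation.

Finally, the construction extends to budgets, where its guarantee is $4/5$. This is the best possible for a continuous budget rule that runs alongside a $1/2$-optimal tCPA rule.

\begin{table}[h]
\caption{Main results, for any number of advertisers and downward misreports}
\label{tab}
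\centering
\begin{tabular}{lll}
\toprule
constraint & attained & cannot be improved by\\
\midrule
tCPA & $1/2$, RAIC and OAIC (Thm~\ref{thm:hedged}) & any system of Section~\ref{sec:eq} (Thm~\ref{thm:lower})\\
tCPA & $1/2$, AIC (Thm~\ref{thm:aic}) & any system of Section~\ref{sec:eq} (Thm~\ref{thm:lower})\\
budget & $4/5$, RAIC and OAIC (Thm~\ref{thm:budget}) & a continuous rule alongside a\\
 & & $1/2$-optimal tCPA rule (Thm~\ref{thm:budget})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our techniques.}
The two-advertiser proof in \cite{lz} moves along a total order on allocations, which is not available in larger markets. We use a metric instead. Suppose that no auto-bidder changes its multiplier by a larger factor than the prices it faces have changed. Then, after one advertiser lowers its report, there is an equilibrium in which its own multiplier has fallen by the largest factor. In that equilibrium it wins a subset of its former queries. The hedged rule is the largest feasible rule with this property.

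For the impossibility result, consider a bidder whose cheap queries become cheaper by a small relative amount $\delta$. To remain $c$-optimal it may have to raise its bids by about $\delta c/(1-c)$. It therefore inverts a price change, and it amplifies the change exactly when $c>1/2$. Two such inverters in series turn a fall in one advertiser's bids into a larger fall in the bids of its competitors. A single bidder could weaken this effect by bidding high only part of the time. We prevent that by splitting each inverter into many small bidders that compete for the same queries.

At $c=1/2$, inverters pass on small changes almost without loss. We use them to present any two nearby price distributions to a fourth advertiser, which yields the characterization.

\section{Related works}

The closest works are \cite{lz} and \cite{amp}. We take RAIC and OAIC from the first, and AIC and the continuum of queries from the second. Alimohammadi et al.\ also show that the first price auction is AIC when auto-bidders are restricted to uniform bids. That result already relies on auto-bidders that do not best respond, but it does not bound their loss. Liu, Shen and Wang \cite{lsw} give an incentive compatible market-clearing mechanism for budget and return-on-spend constraints, implemented by first price auctions. We keep SPA and choose the auto-bidder. Kolumbus and Nisan \cite{kn} and Feng, Lucier and Slivkins \cite{fls} study the reporting game for given bidding agents.

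Li and Tang \cite{lt} give an SPA market in which lowering a tCPA helps along a natural adjustment process. They also prove that equilibria are PPAD-hard to compute, using bidders as logic gates. Paes Leme et al.\ \cite{pl} and Anagnostides et al.\ \cite{agps} use related constructions to produce cycles and chaos. The idea of using a bidder as an inverter comes from these works. We need its exact gain under approximate optimality, and a version that withstands correlated bids. Yang, Kumar and Kroer \cite{ykk} find a computational obstacle to making all auto-bidders nearly optimal at once. Our obstacle comes from incentives and needs no complexity assumption.

Comparing extreme equilibria as a parameter changes goes back at least to Milgrom and Roberts \cite{mr}. The hedged rule is a closed form for a Lipschitz lower envelope of the best response, in the spirit of McShane \cite{mcs}.

\section{Preliminaries}

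A \emph{market} consists of a finite set $A$ of advertisers and a finite measure space $Q$ of queries. Query $q$ has a reserve price $r(q)$. Advertiser $i$ has value $v_i(q)\ge0$ for it and takes part in its auction only if $v_i(q)>0$. The price $p_i(q)$ faced by bidder $i$ is the maximum of the reserve and the other bids. A highest bidder wins and pays its price, provided that its bid clears the reserve. Ties are broken arbitrarily.

\begin{assumption}\label{ass:market}
All reserves and nonzero values lie in a compact subinterval of $(0,\infty)$, and every advertiser has positive total value. For all $i\ne k$ and $t>0$, the sets $\{v_i=tr\}$ and $\{v_i=tv_k>0\}$ have measure zero.
\end{assumption}

A finite market with positive reserves has no ties in this sense once its values are multiplied by independent, arbitrarily small continuous noise.

\paragraph{Background on auto-bidding.}
Let $V_i$ and $P_i$ be the total value and spend of bidder $i$. Given a reported target $T_i>0$, the bidder seeks to maximize $V_i$ subject to $P_i\le T_iV_i$. We call $T_iv_i(q)-p_i(q)$ the \emph{slack} of a query that it wins. The constraint says that total slack is nonnegative.

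\subsection{Auto-bidder equilibrium}\label{sec:eq}

Our impossibility result is for general systems. Our positive results use only uniform bidding rules, which are a special case.

\paragraph{Systems.}
A \emph{profile} specifies bids $b_i(q)=\beta_i(v_i(q),\omega)$, where $\omega$ is a shared random seed independent of $q$. Values and spends are expectations over $\omega$. Bidder $i$ is \emph{admissible} if $P_i\le T_iV_i$ and its bids are undominated, that is, $b_i(q)\ge T_iv_i(q)$ as in \cite{lz}. It is \emph{$c$-optimal} if, in addition, $V_i$ is at least $c$ times the value of every uniform bid $\alpha v_i$ that meets its constraint against the other bids. A profile has one of these properties if all its bidders do.

A \emph{system} assigns to each market and each vector of reports a nonempty set of admissible profiles, its \emph{outcomes}. In particular, the functions $\beta_i$ may depend on the whole market and on all reports. A system is $c$-optimal if all its outcomes are.

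\paragraph{Landscapes.}
Suppose that the other bidders bid uniformly. The \emph{landscape} of bidder $i$ is
\[
L(z)=\int_Q v_i(q)\,\mathbf 1\{p_i(q)\le z\,v_i(q)\}\,dq .
\]
The multiplier $\alpha$ obtains value $L(\alpha)$ and spends $P_L(\alpha)=\int_0^\alpha z\,dL(z)$. By Assumption~\ref{ass:market}, $L$ is the distribution function of a nonzero, finite, atomless measure with compact support in $(0,\infty)$. We call any such function a landscape, and we write $z_L$ for the least point of its support. The landscape is \emph{active} for $T$ if $z_L<T$. Otherwise no positive value can be obtained at target $T$.

For $\kappa\ge1$, two landscapes are \emph{$\kappa$-close} if $L(z/\kappa)\le L'(z)\le L(\kappa z)$ for all $z$. Equivalently, they have the same total mass, and their quantile functions $z(s)=\min\{z:L(z)\ge s\}$ and $z'(s)$ are within a factor $\kappa$ of each other. Changing every price by a factor in $[1/\kappa,\kappa]$ produces a $\kappa$-close landscape. Hence so does changing every competing multiplier by such a factor.

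\paragraph{Rules.}
A \emph{rule} maps a target $T$ and a landscape $L$ to a multiplier $\rho(T,L)\ge T$ such that $P_L(\rho)\le TL(\rho)$. We require $\rho(T,L)=T$ when $L$ is not active. A rule is
\begin{itemize}
\item \emph{$c$-optimal} if $L(\rho(T,L))\ge cL(\alpha)$ whenever $P_L(\alpha)\le TL(\alpha)$;
\item \emph{monotone} if it is nondecreasing in $T$;
\item \emph{nonexpansive} if $\rho(T,L)\le\kappa\,\rho(T,L')$ whenever $L$ and $L'$ are $\kappa$-close;
\item \emph{continuous} if $\rho(T,L_k)\to\rho(T,L)$ whenever $L_k\to L$ uniformly and $L$ is active for $T$.
\end{itemize}
An \emph{equilibrium} of $\rho$ is a vector of multipliers with $\alpha_i=\rho(T_i,L_i)$ for all $i$, where $L_i$ is the landscape induced by $\alpha_{-i}$. We regard the equilibria as the outcomes of a system.

\subsection{Auto-bidding advertiser incentive compatibility}

Fix a market and the reports of all advertisers except $i$. Let $\mathcal V_i(T_i)$ be the set of values that $i$ obtains in the outcomes for the report $T_i$.

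\begin{definition}[\cite{lz,amp}]
A system is RAIC, OAIC or AIC if, in every market, for every $i$, all reports of the others and all $T_i'<T_i$, the corresponding inequality holds:
\begin{align*}
\inf\mathcal V_i(T_i)&\ge\inf\mathcal V_i(T_i'), \tag{RAIC}\\
\sup\mathcal V_i(T_i)&\ge\sup\mathcal V_i(T_i'), \tag{OAIC}\\
\inf\mathcal V_i(T_i)&\ge\sup\mathcal V_i(T_i'). \tag{AIC}
\end{align*}
A rule has one of these properties if its equilibria always exist and form a system with that property.
\end{definition}

\section{RAIC and OAIC auto-bidders in second price auction}

\subsection{The hedged rule}

Suppose that every price may move by a factor of up to $\lambda$, and that the bidder may answer by dividing its multiplier by $\lambda$. A query that it now wins at unit price $z$ can then cost as much as $\min\{\lambda z,\alpha/\lambda\}$. This motivates the \emph{hedged cost} and its average,
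\[
C_L(\alpha)=\max_{\lambda\ge1}\int_0^\alpha\min\{\lambda z,\alpha/\lambda\}\,dL(z),
\qquad
H_L(\alpha)=\frac{C_L(\alpha)}{L(\alpha)}\quad(\alpha>z_L).
\]
The maximum is attained because the integral is continuous in $\lambda$ and tends to $0$.

\begin{lemma}\label{lem:H}
Let $L,L'$ be landscapes and let $\alpha>z_L$.
\begin{enumerate}
\item[(a)] $H_L$ is continuous and strictly increasing, and $\sqrt{\alpha z_L}\le H_L(\alpha)<\alpha$.
\item[(b)] $H_L(\alpha)^2/\alpha\le P_L(\alpha)/L(\alpha)\le H_L(\alpha)$.
\item[(c)] If $L,L'$ are $\kappa$-close and $\alpha/\kappa>z_{L'}$, then $C_{L'}(\alpha/\kappa)\le C_L(\alpha)$ and $H_{L'}(\alpha/\kappa)\le H_L(\alpha)$.
\item[(d)] $|C_L(\alpha)-C_{L'}(\alpha)|\le2\alpha\|L-L'\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\int_0^\alpha\min\{\lambda z,\alpha/\lambda\}\,dL(z)=\frac\alpha\lambda L(\alpha)-\lambda\int_0^{\alpha/\lambda^2}L(z)\,dz .
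\]
This proves (d). It also shows that these functions of $\alpha$ are equicontinuous over $\lambda\ge1$, so $C_L$ and $H_L$ are continuous.

The lower bound in (a) follows from the choice $\lambda=\sqrt{\alpha/z_L}$. The upper bound holds because, for each $\lambda$, the integrand is less than $\alpha$ almost everywhere.

Now let $\lambda$ attain $C_L(\alpha)$, so that $H_L(\alpha)\le\alpha/\lambda$. For $\kappa>1$, use the parameter $\lambda\sqrt\kappa$ at the multiplier $\kappa\alpha$. The integrand becomes $\sqrt\kappa\min\{\lambda z,\alpha/\lambda\}$, which equals $\sqrt\kappa\,\alpha/\lambda$ for $z>\alpha$. Hence $H_L(\kappa\alpha)\ge\sqrt\kappa\,H_L(\alpha)$, which completes (a).

For the same $\lambda$ we have $C_L(\alpha)\le\lambda P_L(\alpha)$ and $C_L(\alpha)\le\alpha L(\alpha)/\lambda$. Multiplying these gives the first inequality of (b). The second follows from the choice $\lambda=1$.

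For (c), let $\lambda$ attain $C_{L'}(\alpha/\kappa)$ and put $\beta=\alpha/(\kappa\lambda)$, so that $\beta\ge H_{L'}(\alpha/\kappa)$. In terms of quantiles, $S'=\{s:z'(s)\le\alpha/\kappa\}$ is contained in $S=\{s:z(s)\le\alpha\}$. Use the parameter $\kappa\lambda$ in $C_L(\alpha)$. The integrand is $\min\{\kappa\lambda z(s),\beta\}\ge\min\{\lambda z'(s),\beta\}$, and the right side equals $\beta$ outside $S'$. Therefore
\[
C_L(\alpha)\ge C_{L'}(\alpha/\kappa)+\beta\,|S\setminus S'|\ge H_{L'}(\alpha/\kappa)\,L(\alpha).\qedhere
\]
\end{proof}

\begin{definition}
The \emph{hedged rule} is $h(T,L)=T$ if $L$ is not active for $T$. Otherwise $h(T,L)$ is the unique $\alpha$ with $H_L(\alpha)=T$.
\end{definition}

By Lemma~\ref{lem:H}(a), this solution exists and satisfies
\begin{equation}\label{eq:range}
T<h(T,L)\le T^2/z_L .
\end{equation}
It meets the tCPA constraint by Lemma~\ref{lem:H}(b), so $h$ is a rule. The next lemma shows that no nonexpansive rule bids higher.

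\begin{lemma}\label{lem:max}
Let $\rho$ be a rule that satisfies the nonexpansive inequality for all pairs of active landscapes. Then $\rho\le h$, and $\rho$ is nonexpansive.
\end{lemma}

\begin{proof}
Given $L$, $\alpha$, $\lambda\ge1$ and $\theta\in(0,1)$, move each unit price $z\le\alpha$ to
\begin{equation}\label{eq:perturb}
f_\theta(z)=\min\{\lambda z,\alpha/\lambda\}^{1-\theta}\,(z/\lambda)^\theta ,
\end{equation}
and leave the other prices unchanged. The map $f_\theta$ is strictly increasing, and $z/\lambda\le f_\theta(z)\le\min\{\lambda z,\alpha/\lambda\}$. The result is therefore a landscape $L^\theta$ that is $\lambda$-close to $L$. In $L^\theta$, the multiplier $\alpha/\lambda$ wins exactly the moved queries. Its spend tends to $\int_0^\alpha\min\{\lambda z,\alpha/\lambda\}\,dL$ as $\theta\to0$.

Suppose that $\alpha=\rho(T,L)>h(T,L)$. Then $L$ is active, and for some $\lambda$ the last integral exceeds $TL(\alpha)$. In particular $\alpha/\lambda>T$. We may assume that $\lambda\le T/z_L$. Otherwise we reduce $\lambda$ to $T/z_L$, for which the integrand exceeds $T$ at every $z>z_L$. Now $f_\theta(z_L)<T$, so $L^\theta$ is active.

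For small $\theta$, the multiplier $\alpha/\lambda$ violates the constraint in $L^\theta$. So does every larger multiplier, since the additional queries have unit price above $T$. This contradicts $\rho(T,L^\theta)\ge\alpha/\lambda$. Thus $\rho\le h$.

It remains to consider $\kappa$-close $L,L'$ that are not both active. If $L$ is not active, then $\rho(T,L)=T\le\rho(T,L')$. If only $L$ is active, then $z_L\ge z_{L'}/\kappa\ge T/\kappa$. By \eqref{eq:range}, $\rho(T,L)\le\kappa T=\kappa\rho(T,L')$.
\end{proof}

Write $y_i=\log\alpha_i$. The \emph{response map} $F$ sends $y$ to the vector of log multipliers that the auto-bidders choose against $y$. Its fixed points are the equilibria. All norms on such vectors are maximum norms.

\begin{lemma}\label{lem:compare}
Let $F,F'$ be bounded, $1$-Lipschitz response maps in one market, with $F_1'\le F_1$ and $F_j'=F_j$ for $j\ne1$. Both have fixed points. For each fixed point of $F'$ there is a fixed point of $F$ in which advertiser $1$ obtains at least as much value. For each fixed point of $F$ there is a fixed point of $F'$ in which it obtains at most as much.
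\end{lemma}

\begin{proof}
Fixed points exist by Brouwer's theorem. We will use the following observation:
\begin{equation}\label{eq:cone}
y_1-y_1'=\|y-y'\|\quad\Longrightarrow\quad V_1(y)\ge V_1(y').
\end{equation}
Indeed, from $y'$ to $y$ the bids of advertiser $1$ grow by at least the same factor as every price that it faces.

Let $y'=F'(y')$, and choose $D>0$ with $F_1-y_1'\le D$. Define a continuous map $\Phi$ from $[0,D]\times[-D,D]^{|A|-1}$ to itself by
\begin{align*}
\Phi_1(x)&=\max\{0,\ F_1(y'+x)-y_1'\},\\
\Phi_j(x)&=\text{the point of $[-x_1,x_1]$ nearest to }F_j(y'+x)-y_j'\qquad(j\ne1).
\end{align*}
Let $x$ be a fixed point of $\Phi$. Then $\|x\|=x_1$. For $j\ne1$ we have
\[
|F_j(y'+x)-y_j'|=|F_j(y'+x)-F_j(y')|\le x_1,
\]
so $x_j=F_j(y'+x)-y_j'$. The same identity holds for $j=1$. This is clear if $x_1>0$. If $x_1=0$, then $x=0$, and it follows from $F_1(y')\ge F_1'(y')=y_1'$. Hence $y=y'+x$ is a fixed point of $F$ to which \eqref{eq:cone} applies.

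For the last statement, start from a fixed point $y$ of $F$ and repeat the argument with $y-F'(y-x)$ in place of $F(y'+x)-y'$.
\end{proof}

\begin{corollary}\label{cor:suff}
Every monotone nonexpansive rule is RAIC and OAIC.
\end{corollary}

\begin{proof}
In a fixed market, every landscape has $z_L\ge\underline z$, where $\underline z=\inf r/\max_i\sup v_i>0$. By Lemma~\ref{lem:max} and \eqref{eq:range}, the multipliers lie between $T_i$ and $\max\{T_i,T_i^2/\underline z\}$. The response maps are thus bounded and $1$-Lipschitz. Apply Lemma~\ref{lem:compare} with $F$ for the true target and $F'$ for the lower report. Its first comparison gives OAIC and its second gives RAIC.
\end{proof}

\begin{theorem}\label{thm:hedged}
The hedged rule is continuous, monotone, nonexpansive and $1/2$-optimal. It is RAIC and OAIC for any number of advertisers.
\end{theorem}

\begin{proof}
Monotonicity follows from $h(T,L)\ge T$ and the monotonicity of $H_L$. For the other properties, let $L$ be active and let $\alpha=h(T,L)$.

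For small $\delta>0$ we have $H_L(\alpha-\delta)<T<H_L(\alpha+\delta)$. By Lemma~\ref{lem:H}(d), every landscape that is uniformly close enough to $L$ is active and satisfies the same inequalities. So $h$ is continuous.

Let $L'$ be active and $\kappa$-close to $L$. If $\alpha/\kappa\le T$, then $h(T,L')\ge\alpha/\kappa$. Otherwise Lemma~\ref{lem:H}(c) gives $H_{L'}(\alpha/\kappa)\le T$, with the same conclusion. By Lemma~\ref{lem:max}, $h$ is nonexpansive. Corollary~\ref{cor:suff} now gives RAIC and OAIC.

Finally, consider any other bids of the same bidder, uniform or not, with value $V^*$ and spend $P^*$. The multiplier $\alpha$ wins exactly the queries on which $\alpha v$ exceeds the price. Together with Lemma~\ref{lem:H}(b), this gives
\begin{equation}\label{eq:dual}
\alpha V^*-P^*\le\alpha L(\alpha)-P_L(\alpha)\le\Big(\alpha-\frac{H_L(\alpha)^2}{\alpha}\Big)L(\alpha).
\end{equation}
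This inequality is valid for every $\alpha>z_L$. Here $H_L(\alpha)=T<\alpha$. If $P^*\le TV^*$, dividing by $\alpha-T$ gives $V^*\le(1+T/\alpha)L(\alpha)\le2L(\alpha)$.
\end{proof}

Hedged auto-bidders can also find an equilibrium. Ishikawa \cite{ish} proved that, for a $1$-Lipschitz map $F$ from a Banach space into a compact subset of it, the iteration $y\mapsto(y+F(y))/2$ converges to a fixed point. So if all bidders repeatedly replace their multiplier by its geometric mean with the hedged response, the multipliers converge from every starting point.

A small change to the rule gives the stronger notion AIC. For $\gamma\in(0,1]$ and active $L$, let $h_\gamma(T,L)$ be the solution $\alpha\ge T$ of
\begin{equation}\label{eq:gamma}
H_L(\alpha)^2+\gamma(\alpha-T)^2=T^2 .
\end{equation}
The left side is continuous and strictly increasing, so there is a unique solution, and it lies strictly between $T$ and $h(T,L)$. For other $L$, put $h_\gamma(T,L)=T$. This defines a rule, and $h_\gamma\to h$ pointwise as $\gamma\to0$.

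\begin{theorem}\label{thm:aic}
For $\gamma\in(0,1]$, the rule $h_\gamma$ is $1/2$-optimal and AIC. Its equilibrium is unique in every market and for all reports.
\end{theorem}

\begin{proof}
Let $\alpha=h_\gamma(T,L)$. For active $L$, equation \eqref{eq:gamma} gives $H_L(\alpha)^2\ge\alpha(2T-\alpha)$. By \eqref{eq:dual}, every feasible response has $(\alpha-T)V^*\le2(\alpha-T)L(\alpha)$. So the rule is $1/2$-optimal. It is monotone, because raising $T$ towards $\alpha$ lowers the left side of \eqref{eq:gamma} and raises the right side.

We claim that $\alpha<\kappa\,h_\gamma(T,L')$ whenever $L'$ is $\kappa$-close to $L$ and $\kappa>1$. This is clear if $\alpha<\kappa T$. Otherwise $L$ is active and $z_L<T^2/\alpha\le T/\kappa$, so $L'$ is active too. By Lemma~\ref{lem:H}(c), $H_{L'}(\alpha/\kappa)^2+\gamma(\alpha/\kappa-T)^2<T^2$. This proves the claim. Equilibria exist by Corollary~\ref{cor:suff}.

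Let $y$ and $y'$ be any equilibria for the reports $T_1\ge T_1'$, and suppose that $D=\|y-y'\|>0$. By the claim, $|y_j-y_j'|<D$ for $j\ne1$. By monotonicity and the claim, $y_1'\le F_1(y')<y_1+D$, where $F$ is the response map for $T_1$. Hence $y_1-y_1'=D$, and \eqref{eq:cone} gives AIC. If $T_1=T_1'$, the claim also gives $|y_1-y_1'|<D$, a contradiction. This proves uniqueness.
\end{proof}

Both proofs remain valid when a query has $k$ identical slots and $p_i$ is the maximum of the reserve and the $k$-th highest competing bid. They therefore cover truthful position auctions with separable click rates, which are nonnegative combinations of such auctions.

\subsection{No system guarantees more than one half}

\begin{theorem}\label{thm:lower}
Let $1/2<c\le1$ and $R>1$. There are a market, targets, a report $T_1'<T_1$ and a number $V>0$ with the following property. Every $c$-optimal profile gives advertiser $1$ value at most $V$ under the report $T_1$, and value at least $RV$ under the report $T_1'$. Hence no $c$-optimal system is RAIC, OAIC or AIC. If profiles are restricted to deterministic uniform bids, three advertisers suffice.
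\end{theorem}

The construction has a small parameter $\eps$. Constants in $O(\cdot)$ depend only on parameters fixed before $\eps$, and not on the profile.

A \emph{class} is a set of queries with a given mass, reserve and list of participants. Each participant's value is a nominal value, equal to $1$ unless we say otherwise, times an independent uniform factor in $[1,1+\eps^6]$. Markets built from classes satisfy Assumption~\ref{ass:market}. Probabilities refer to a random query of a class and to the seed $\omega$.

Suppose that all bidders in a group have nominal value $1$ on several classes. The joint law of their bids is then the same on each of these classes. We call the highest of these bids the \emph{signal} of the group. Given two levels $\ell<u$, a signal $X$ is
\begin{itemize}
\item \emph{low} if $X\le\ell+O(\eps)$ with probability $1-O(\eps)$;
\item \emph{high} if $X\ge u-O(\eps^4)$ with probability $1-O(\eps^4)$.
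\end{itemize}

\paragraph{Inverters.}
An inverter takes as input the signal $X$ of an upstream group, with levels $(\ell,u)$. It has a ratio $\Lambda>1$, a mass parameter $M$ and a scale $\sigma$. It consists of $K$ advertisers, its \emph{members}, each with target $T=(1+\eps^3)u$, and of the following classes.
\begin{center}
\begin{tabular}{llll}
\toprule
class & mass & reserve & participants\\
\midrule
input (one for each member) & $\sigma/K$ & $\ell$ & that member and the upstream group\\
guard & $\sigma\eps$ & $(1+\eps)u$ & all members\\
marginal & $\sigma M$ & $\Lambda u$ & all members\\
\bottomrule
\end{tabular}
\end{center}
The members may also take part in \emph{outside} queries of total mass $O(\sigma\eps^5)$, with values $O(1)$. The output is the signal $Y$ of the members, with levels $(u,\Lambda u)$.

\begin{lemma}\label{lem:inv}
Suppose that the members are $c$-optimal and that
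\begin{equation}\label{eq:gain}
(1-c)(\Lambda-1)<c\,(1-\ell/u).
\end{equation}
\begin{enumerate}
\item[(a)] If the input is high, then the output is low.
\item[(b)] There is a constant $M>0$ such that, with $K=\lceil\eps^{-4}\rceil$, a low input gives a high output.
\item[(c)] Let $K=1$ and $M=2/(\Lambda-1)$, and let the member use a deterministic multiplier $\alpha$. Then $u\le\alpha\le(1+\eps)u$ if the input is high, and $\Lambda u/(1+\eps^6)\le\alpha\le\Lambda u$ if it is low.
\end{enumerate}
\end{lemma}

\begin{proof}
We measure masses in units of $\sigma$.

\paragraph{Case 1: the input is high.}
We add up the slack of all members. On the input classes the price is at least $X$, so their total slack is at most $O(\eps^3)$. Outside queries contribute at most $O(\eps^5)$. Marginal and guard queries have negative slack. Whenever $Y>(1+\eps)u$ on a guard query, some member wins it with slack at most $-\eps u/2$. Since total slack is nonnegative,
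\[
\eps\cdot\frac{\eps u}{2}\cdot\Pr[Y>(1+\eps)u]\le O(\eps^3).
\]
This proves (a). It also proves the first part of (c), because $\alpha>(1+\eps)u$ would make this probability $1$.

\paragraph{Case 2: the input is low.}
By \eqref{eq:gain} we can fix $m$ with
\[
\frac{1-c}{c}<m<\frac{1-\ell/u}{\Lambda-1}.
\]
Then $c(1+m)>1$ and $\ell+m\Lambda u<u(1+m)$. Fix a member, and let $\pi$ be the probability that all other members bid below $\Lambda u$ on the marginal class. We claim that, if $\pi\ge m/(MK)$, then this member has a feasible uniform response of value at least $(1+m-O(\eps))/K$.

Let $G(\alpha)$ be the value that it would win on the guard and marginal classes with multiplier $\alpha$. Its own value is atomless and independent of the other bids, so $G$ is continuous. Also $G(T)=0$ and $G(\Lambda u)\ge\pi M\ge m/K$. Choose $\alpha\in[T,\Lambda u]$ with $G(\alpha)=m/K$. These queries cost at most $m\Lambda u/K$.

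On its input class, the member then wins value at least $(1-O(\eps))/K$. It pays at most $(\ell+O(\eps))/K$ there, since on the exceptional event it pays no more than its bid. It pays $O(\eps^5)=O(\eps)/K$ for outside queries. As $\ell+m\Lambda u<u(1+m)$, the response is feasible for small $\eps$. This proves the claim.

For (b), choose $M>0$ with $1+M<c(1+m)$. If $\Pr[Y<\Lambda u]\ge m/(MK)$, the claim applies to every member. Their total value is then at least $c(1+m)-O(\eps)$, whereas only $1+M+O(\eps)$ is available. Hence $\Pr[Y<\Lambda u]<m/(MK)=O(\eps^4)$.

For (c), we have $\pi=1>m/M$. The member's value is at least $c(1+m)-O(\eps)$, so it wins part of the marginal class. This requires $\alpha(1+\eps^6)\ge\Lambda u$. If $\alpha>\Lambda u$, it wins that whole class, with total slack $-2u+O(\eps)$. Its other slack is at most $u+O(\eps)$, so it violates its constraint.
\end{proof}

\paragraph{The manipulating advertiser.}
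Advertiser $1$ has a true target $\tau>1$ and may report $1$ instead. It forms the upstream group of an inverter with input levels $(1,\tau)$. It takes part in two further classes. The first is a guard class of its own, with mass $\eps^5$ and reserve $1+\eps$. The second is the \emph{prize} class, with mass $\eps$ and a constant reserve $w$, on which its nominal value is also $w$. Let $Z$ be the highest competing bid on the prize class.

\begin{lemma}\label{lem:manip}
Suppose that advertiser $1$ and the members of this inverter are admissible.
\begin{enumerate}
\item[(a)] Under the report $1$, the signal of advertiser $1$ is low. If also $Z\le w$ with probability $1-O(\eps)$, then $V_1\ge(1-O(\eps))w\eps$.
\item[(b)] Under the report $\tau$, its signal is high. If also $Z\ge w'$ with probability $1-O(\eps^4)$, for a constant $w'>\tau w$, then $V_1=O(\eps^2)$.
\end{enumerate}
\end{lemma}

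\begin{proof}
On the input classes, advertiser $1$ faces a price of at least $(1+\eps^3)\tau$, so these queries have negative slack under both reports.

Under the report $1$, the only positive slack comes from the prize class, and it is at most $w\eps^7$ because of the reserve. A bid above $1+\eps$ wins a guard query with slack at most $-\eps/2$. The guard class has mass $\eps^5$, so such bids have probability $O(\eps)$. On the prize class, advertiser $1$ bids more than $w$ almost surely, so it wins whenever $Z\le w$. This proves (a).

Under the report $\tau$, its signal is at least $\tau$. The guard class and the prize queries with $Z<w'$ contribute $O(\eps^5)$ to its value and at most $O(\eps^5)$ to its slack. Every other query that it wins has slack at most $-\tau\eps^3/2$ per unit of value. Those queries therefore have total value $O(\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
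Since $c>1/2$, there is $\tau>1$ with $(1-c)\tau<c$. Equivalently, $(1-c)(\tau-1)<c(1-1/\tau)$. Choose $\Lambda>\tau$ with $(1-c)(\Lambda-1)<c(1-1/\tau)$, and then $w$ with $\Lambda\tau<w<\Lambda^2$.

Advertiser $1$ feeds an inverter with input levels $(1,\tau)$, ratio $\Lambda$ and scale $\eps^{-10}$. That inverter feeds a second one, with input levels $(\tau,\Lambda\tau)$, ratio $\Lambda$ and scale $\eps^{-5}$. Both satisfy \eqref{eq:gain}, and we choose $K$ and $M$ by Lemma~\ref{lem:inv}(b). The members of the second inverter are the competitors on the prize class. Thus $Z$ is their signal, with levels $(\Lambda\tau,\Lambda^2\tau)$. The scales ensure the bound on outside queries for both inverters.

Under the report $1$, the three signals are low, high and low in turn. Since $\Lambda\tau<w$, Lemma~\ref{lem:manip} gives $V_1\ge(1-O(\eps))w\eps$. Under the report $\tau$, they are high, low and high. Since $\Lambda^2\tau>\tau w$, it gives $V_1=O(\eps^2)$. The theorem follows for small $\eps$. For deterministic uniform bids, use the one-member inverters of Lemma~\ref{lem:inv}(c).
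\end{proof}

\subsection{The optimal rule at the threshold}

\begin{theorem}\label{thm:char}
For a continuous $1/2$-optimal rule $\rho$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\rho$ is RAIC;
\item[(ii)] $\rho$ is OAIC;
\item[(iii)] $\rho$ is monotone and nonexpansive.
\end{enumerate}
Every rule with these properties satisfies $\rho(T,L)\le h(T,L)$ for all $T$ and $L$.
\end{theorem}

In particular, no continuous RAIC or OAIC rule obtains as much value as $h$ on every pair $(T,L)$ and more on some pair, because such a rule would be $1/2$-optimal. The main step is the next lemma, which we will also use for budgets.

\begin{lemma}\label{lem:test}
Let $\rho$ be a $1/2$-optimal rule. Let $\mathcal L$ be the set of all landscapes, or the set of those active for a fixed target. Let $\varphi$ map landscapes to positive multipliers and be continuous, in the uniform norm, at each point of $\mathcal L$. Suppose that $\varphi(L_1)>\kappa\varphi(L_0)$ for some $\kappa$-close $L_0,L_1\in\mathcal L$. Then RAIC and OAIC both fail in a market where three advertisers use $\rho$ and a fourth uses $\varphi$.
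\end{lemma}

\begin{proof}
We first make the two landscapes very close. Necessarily $\kappa>1$, and $\varphi(L_1)/\varphi(L_0)=\kappa^g$ for some $g>1$. Let $z_0,z_1$ be their quantile functions. For $t\in[0,1]$, the function $z_0^{1-t}z_1^t$ is strictly increasing and is the quantile function of a landscape in $\mathcal L$. Divide $[0,1]$ into $N$ equal steps and put $\delta=(\log\kappa)/N$. The ends of each step are $e^\delta$-close, and over some step $\varphi$ grows by a factor of at least $e^{g\delta}$. Rename the ends of that step $L_0,L_1$, with quantile functions $z_0,z_1$.

Fix $1<g_2<g_1<g$ independently of $N$, and put
\[
\tau=e^{g_1\delta},\qquad\Lambda_2=e^{g_2\delta},\qquad\Lambda_3=e^{\delta}.
\]
For large $N$ we have $\Lambda_2-1<1-1/\tau$ and $\Lambda_3-1<1-1/\Lambda_2$. Fix such an $N$. Since $\tau<e^{g\delta}$, we can choose $w$ with $\varphi(L_0)<w<\varphi(L_1)/\tau$.

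Advertiser $1$ is as in Lemma~\ref{lem:manip}. Advertisers $2$ and $3$ are one-member inverters in series, as in Lemma~\ref{lem:inv}(c). Their input levels are $(1,\tau)$ and $(\tau,\Lambda_2\tau)$, their ratios are $\Lambda_2$ and $\Lambda_3$, and their scales are $\eps^{-10}$ and $\eps^{-5}$. Both satisfy \eqref{eq:gain} with $c=1/2$. Put $u_2=\Lambda_2\tau$ and $u_3=\Lambda_3u_2$.

Advertiser $4$ uses $\varphi$ and is the only competitor on the prize class. It also has nominal value $1$ on queries indexed by $s\in(0,L_0(\infty))$, with Lebesgue measure. Query $s$ has reserve $\min\{z_0(s),z_1(s)\}$ and one other participant:
\begin{itemize}
\item advertiser $2$, with nominal value $z_0(s)/u_2$, if $z_0(s)>z_1(s)$;
\item advertiser $3$, with nominal value $z_1(s)/u_3$, otherwise.
\end{itemize}
All values carry the usual independent noise. These queries have mass $O(1)$, so they are allowed as outside queries of both inverters.

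By Lemmas~\ref{lem:inv} and~\ref{lem:manip}, every equilibrium satisfies, up to factors $1+O(\eps)$,
\[
(\alpha_2,\alpha_3)=
\begin{cases}
(u_2,\ u_3/\Lambda_3)&\text{under the report }1,\\
(u_2/\Lambda_2,\ u_3)&\text{under the report }\tau.
\end{cases}
\]
Both ratios $\Lambda_2,\Lambda_3$ are at least $e^\delta$. Hence, up to the same factors, advertiser $4$ faces the unit price $z_0(s)$ on query $s$ under the report $1$, and $z_1(s)$ under the report $\tau$. The prize class adds value $O(\eps)$.

As $\eps\to0$, the landscape of advertiser $4$ therefore tends to $L_0$ or to $L_1$ in the uniform norm, and it does so uniformly over the equilibria. By continuity, $\alpha_4$ tends to $\varphi(L_0)<w$ under the report $1$, and to $\varphi(L_1)>\tau w$ under the report $\tau$. By Lemma~\ref{lem:manip}, advertiser $1$ obtains $\Omega(\eps)$ in every equilibrium after the misreport and $O(\eps^2)$ in every truthful one.
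\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Corollary~\ref{cor:suff} shows that (iii) implies (i) and (ii). Assume (i) or (ii). By Lemma~\ref{lem:test} with $\varphi=\rho(T,\cdot)$, the nonexpansive inequality holds for all active pairs. By Lemma~\ref{lem:max}, $\rho$ is nonexpansive and $\rho\le h$.

Suppose that $\rho(T',L)>\rho(T,L)$ for some $T'<T$. Then $L$ is active for both targets. Add to $dL$ a small multiple of Lebesgue measure on $[T/2,\,2\rho(T',L)]$. By continuity, the two multipliers keep their order and stay inside this interval, where the new landscape is strictly increasing. Let $z(s)$ be its quantile function. Consider a single advertiser who has value $1$ for query $s$, whose reserve is $z(s)$. This advertiser wins strictly more by reporting $T'$, a contradiction. So $\rho$ is monotone.
\end{proof}

\subsection{Budget constraints}

Now let each advertiser have a target $T\in(0,\infty]$ and a budget $B\in(0,\infty]$, not both infinite. A misreport lowers one or both of them. We drop the undominated bids requirement for advertisers with a finite budget, since it may conflict with the budget.

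By Lemma~\ref{lem:H}(a), $C_L$ increases continuously and strictly from $0$ to $\infty$ on $[z_L,\infty)$. Let $\bar h(B,L)$ be the solution of $C_L(\alpha)=B$. It is continuous in $L$ by Lemma~\ref{lem:H}(d). The hedged multiplier is now $\min\{h(T,L),\bar h(B,L)\}$, where the term of an infinite constraint is $\infty$.

\begin{theorem}\label{thm:budget}
\leavevmode
\begin{enumerate}
\item[(a)] With hedged multipliers, SPA has an equilibrium and is RAIC and OAIC for any number of advertisers. Each bidder meets its constraints and obtains at least $1/2$ of its best-response value. It obtains at least $4/5$ if $\bar h\le h$, and in particular if it has only a budget.
\item[(b)] Suppose that advertisers with only a target use a $1/2$-optimal rule. Suppose that those with only a budget use a multiplier $\varphi(B,L)>0$ that respects the budget and is continuous in $L$. If the resulting system is RAIC or OAIC, then $\varphi\le\bar h$, and $\varphi$ guarantees no fraction above $4/5$.
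\end{enumerate}
\end{theorem}

\begin{proof}
(a) The constraints hold by Lemma~\ref{lem:H}(a,b). If the multiplier equals $h$, the guarantee follows as in Theorem~\ref{thm:hedged}. If it equals $\alpha=\bar h$, put $x=B/(\alpha L(\alpha))=H_L(\alpha)/\alpha$. For any response with $P^*\le B$, inequality \eqref{eq:dual} gives
\[
V^*/L(\alpha)\le1+x-x^2\le5/4 .
\]

The map $\bar h$ increases with $B$. It is nonexpansive by Lemma~\ref{lem:H}(c) and the bound $\bar h(B,L')>z_{L'}$. So the response maps are $1$-Lipschitz, monotone in the reports and bounded below. They need not be bounded above, so we impose a cap and show that it has no effect.

Fix the reports, and consider all vectors $\alpha$ in which every $\alpha_i$ is at most the hedged response to $\alpha_{-i}$. We claim that this set is bounded. Otherwise $\alpha_k\to\infty$ for some $k$ along a sequence of such vectors. Eventually all queries with $v_k>0$ are sold. Passing to a subsequence, one advertiser $i$ wins at least a $1/|A|$ share of them. Then $\alpha_i\to\infty$ and $V_i$ stays bounded away from zero. Since $H_{L_i}(\alpha_i)\ge\sqrt{\alpha_i\underline z}$, both $H_{L_i}(\alpha_i)$ and $C_{L_i}(\alpha_i)$ tend to infinity. This is impossible, because $i$ has a finite target or a finite budget.

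Given a truthful report and a misreport, cap all multipliers at a number above the bounds for both. The capped and uncapped response maps then have the same fixed points, and Lemma~\ref{lem:compare} applies to the capped maps.

(b) By Lemma~\ref{lem:test}, $\varphi(B,\cdot)$ is nonexpansive. Suppose that $\alpha=\varphi(B,L)>\bar h(B,L)$, and let $\lambda$ attain $C_L(\alpha)>B$. In the landscape $L^\theta$ of \eqref{eq:perturb} with small $\theta$, every multiplier of at least $\alpha/\lambda$ spends more than $B$. But $\varphi(B,L^\theta)\ge\alpha/\lambda$, a contradiction. Thus $\varphi\le\bar h$.

Finally, take $B=1/2$, and let $L$ spread one unit of mass uniformly over each of $[1/4,1/4+\delta]$ and $[1,1+\delta]$. By Lemma~\ref{lem:H}(a), $C_L(1)\ge1/2$. So $\varphi(B,L)\le1$, and $\varphi$ obtains value at most $1$. The best-response value tends to $5/4$ as $\delta\to0$.
\end{proof}

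\section{Discussion and future work}

In our model, a platform can keep SPA and still remove every gain from under-reporting a target. Its auto-bidders can then promise half of the best-response value and no more. This threshold is the same for RAIC, OAIC and AIC, so weakening the treatment of multiple equilibria does not raise it. Among continuous rules that attain the threshold, the hedged rule is the best on every landscape.

The definitions we use, like those of \cite{lz}, exclude over-reporting. This matters because a hedged bidder usually spends less than its target allows, so an advertiser might report a higher target and still meet the true one. For tCPA advertisers, a platform can prevent this by billing the hedged cost, which equals the reported target times the value won. Any over-report that wins positive value then violates the true target. This keeps the allocation but changes the payments.

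Several questions remain. Theorem~\ref{thm:char} does not describe the incentive compatible rules whose guarantee is below $1/2$, nor discontinuous rules. For budgets, our bound of $4/5$ uses continuity and the presence of tCPA advertisers, and we do not know the threshold for general systems in which all advertisers have only budgets. It would also be interesting to find the threshold for the generalized second price auction, where uniform bidding need not be a best response.

\end{document}
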